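# Learning When to Copy: Gated Priming Avoids Shortcuts with O(d) Samples under Gaussian Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

Priming (Wen et al., 2022) gives a network a coarse estimate of the label, computed from a key part of the input. The estimate carries no new information, and its existing theory covers only early kernel training on nearly linear targets. We prove that this one number can remove the computational barrier that keeps a learner on a shortcut.

Our tasks have a bounded label, a sub-Gaussian core of fixed dimension, one of finitely many contexts, and Gaussian nuisance in the remaining directions of $\mathbb R^d$. The joint law of core, context and label is otherwise arbitrary. Our network uses the prime through a gate that decides when to copy it. If the prime satisfies a rank condition, then with $O(d)$ samples every approximate second-order stationary point in a fixed sublevel set of the regularized training loss gives a nearly Bayes-optimal predictor. Perturbed gradient descent finds such a point in polynomial time.

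When the key input is a noisy linear view of every core direction, the rank condition is generic. For a Gaussian core, it holds for the best key-input predictor under every link that uses all core directions. In contrast, for each $D$ there is such a task on which unprimed statistical-query learners that are not told the key input, and primed kernel methods, need resources of order $d^{D/2}$. Our constants are large, and we do not analyze priming by plain concatenation.

## 1 Introduction

Suppose a colleague labels each scene after looking through a small, dirty window, and you must decide when to trust the answer. To do this well, you have to work out what the window shows and what obscures it. In the process you learn where the evidence lies, and you can end up far more accurate than your colleague.

PrimeNet (Wen et al., 2022) puts a network in this position. A priming module predicts the label from a key input, such as a foreground crop or the latest video frame. The main module receives that prediction together with the full input. In experiments, the main module then relies less on shortcuts, and it beats both the key-input predictor and an ensemble.

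Wen et al. ask how this can happen, since the prime is a function of the input and every shortcut remains available. They show that early neural tangent kernel (NTK) training follows a linear predictor, provided that one fits the labels and that the training and test covariances agree. This leaves the main question open. Can a coarse prime lead a network to an accurate nonlinear rule that it would otherwise miss?

We answer yes for tasks with a fixed-dimensional core, finitely many contexts and Gaussian nuisance, using a main module that may copy the prime through a learned gate.

- **The training landscape is benign (Theorem 1).** Suppose the prime *exposes* the core, which is a rank condition on its errors. With $O(d)$ samples, every approximate second-order stationary point in a fixed sublevel set has a nearly Bayes-optimal head. The trainable weights are optimized jointly on one objective. The main module is never told where the key input is.
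- **Coarse primes expose the core (Theorem 3).** Suppose the key input is a noisy linear view of the whole core. Exposure is then generic. For a trained module it is controlled by the curvature of that module's own loss under input shifts, whatever its architecture.
- **The alternatives fail (Proposition 4).** On an explicit family of tasks, we prove lower bounds for key-input predictors, for unprimed statistical-query learners that are not told the key input, and for all primed kernel methods.

Without side information, Gaussian multi-index models are believed to need about $d^{k^*/2}$ samples for efficient learning, where the exponent $k^*$ can be arbitrarily large (Damian et al., 2024, 2025). For bounded labels, one exposing scalar per example brings this down to $O(d)$, even in the presence of a shortcut.

## 2 Preliminaries: Shortcuts

A *task* is a law $\mathsf P$ of three variables:

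- a sub-Gaussian **core** $z\in\mathbb R^r$;
- a one-hot **context** $c\in\{0,1\}^p$, such as "grass" or "indoors";
- a **label** $y\in[-1,1]$.

Their dependence is unrestricted. The learner sees
$$x=Uz+Sc+\xi\in\mathbb R^d,\qquad \xi\sim N(0,P),\qquad P=I-UU^\top-SS^\top .$$
The matrix $[U,S]$ has orthonormal columns and is unknown. The **nuisance** $\xi$ is independent of $(z,c,y)$. We fix $\mathsf P$ and let $d$ grow. Gaussian multi-index models are the case $z\sim N(0,I_r)$, $p=1$.

**Context shortcuts.** Every function of $c$ is linear in $x$, so the context is as easy as a feature can be. It may agree with the label on 99% of the training data, while the true rule in $z$ has no low-degree signal. Out of distribution (O.O.D.), the law of $c$ given $z$ can change arbitrarily.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_m$ for the $L^m$ norm. The $r$-th largest singular value is $\sigma_r$.

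## 3 Method: Priming Through a Copy Gate

### 3.1 Motivation

A *prime* is a measurable function $\zeta=\zeta(x)\in[-2,2]$. Its loss is $\ell=(y-\zeta)^2$. A crop mixes core and nuisance, so the errors of a crop-based prime depend on the two jointly. The **exposure matrix** records this dependence:
$$\mathcal E=\mathbb E[\ell\,z\,\xi^\top]\in\mathbb R^{r\times d}.$$

**Definition.** The prime *exposes* a subspace $Z\subseteq\mathbb R^r$ at level $\kappa>0$ if every $\omega\in Z$ equals $\mathcal Ev$ for some $v$ with $|v|\le|\omega|/\kappa$. It *exposes the core* if this holds for $Z=\mathbb R^r$, that is, if $\sigma_r(\mathcal E)\ge\kappa$.

Exposure is a degree-two signal even when the label has none. A gate that learns when to trust the prime will pick it up, and must therefore read the exposed directions.

### 3.2 Gated PrimeNet

The trainable parameters are $\theta=(W,a)$, where $W\in\mathbb R^{2q\times d}$ has rows $w_j$. Put $J=\operatorname{diag}(I_q,-I_q)$ and $A=W^\top JW$.

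**Encoder.** The shared hidden layer is $\operatorname{enc}(x)=T\tanh(Wx/T)$.

**Head.** The head reads a noisy copy of this layer:
$$h=a^\top\Phi_N(u),\qquad u=\operatorname{enc}(x)/s+\eta,\qquad \eta\sim N(0,I_{2q}).$$
The fixed layer $\Phi_N$ lists $\cos(\omega\cdot u)$ and $\sin(\omega\cdot u)$ for all $\omega\in\{-N,\dots,N\}^{2q}/\log N$. Each example has its own independent $\eta$, drawn once.

**Gate.** Let $\sigma$ be the logistic function. The main module outputs $\zeta$ with probability
$$\pi=\alpha\,\sigma\Big(s^2\sum_jJ_{jj}\big(\operatorname{enc}_j(x)^2-|w_j|^2\big)\Big),$$
and outputs $h$ otherwise.

**Objective.** We minimize the expected square loss of this output, plus a regularizer:
$$\hat L(\theta)=\frac1n\sum_{i=1}^n\Big[\pi_i(y_i-\zeta_i)^2+(1-\pi_i)(y_i-h_i)^2\Big]+R(\theta),$$
$$R(\theta)=\beta\Big(\tfrac12\|A\|_F^2+\lambda\|W\|_F^2\Big)+\frac{|a|^2}N,\qquad \beta=\frac{\alpha s^2}4 .$$
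At test time we use $h$. Keeping the gate adds at most $9\alpha$ to the risk, and $\alpha$ may be as small as desired.

### 3.3 Theoretical Justification

**Theorem 1.** *Fix a task $\mathsf P$, a subspace $Z\subseteq\mathbb R^r$ with orthogonal projection $\Pi$, and numbers $\kappa,\epsilon>0$ and $\alpha\in(0,\frac12]$. There are hyperparameters $\lambda,s,q,N,T$ and constants $\delta,C_0>0$, independent of $d$, $U$, $S$ and the prime, with the following property. Suppose that:*

**[A1]** *The prime is fixed before the training set is drawn, and exposes $Z$ at level $\kappa$.*

**[A2]** *The training set has $n\ge C_0d$ independent examples.*

*Then, with probability at least $1-e^{-d}$:*

**[C1]** *Every $\theta$ with $\hat L(\theta)\le5$, $|\nabla\hat L(\theta)|\le\delta$ and $\nabla^2\hat L(\theta)\succeq-\delta I$ satisfies*
$$\mathbb E(y-h)^2\le\mathbb E\big(y-\mathbb E[y\mid\Pi z,c]\big)^2+\epsilon .$$
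*In particular, if the prime exposes the core, then $\mathbb E(h-\mathbb E[y\mid x])^2\le\epsilon$.*

**[C2]** *Gradient descent with a small constant step, started from any density on $\{\hat L<4\}$, converges to such a point almost surely. For $n=\lceil C_0d\rceil$, perturbed gradient descent started at $0$ finds one in $O(d\log^4d)$ steps, with probability at least $1-1/d$.*

The proof is in Appendix A. Weight decay leaves some encoder rows almost unused. At a second-order stationary point, growing such a row can help neither the gate nor the head. The first fact forces the encoder to read every exposed direction, possibly mixed with nuisance. The second makes the head insensitive to that nuisance, so the mixing can be undone.

**Corollary 2 (The shortcut is avoided).** *In Theorem 1, suppose the prime exposes the core, $\mathbb E[y\mid z,c]=F(z)$, and each context has probability at least $p_0>0$ given $z$. Let $h^{(l)}$ be the head's output when the context is replaced by the $l$-th one. Then every point in [C1] satisfies*
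$$\mathbb E\max_l\big(h^{(l)}-F(z)\big)^2\le\epsilon/p_0 .$$

*Proof.* Conditioning on $(z,\xi,\eta)$ gives $\mathbb E(h-F)^2\ge p_0\,\mathbb E\sum_l(h^{(l)}-F)^2$. ∎

**Remark.** The prime may be much less accurate than the shortcut. What matters is that its errors involve the nuisance. A prime that depends only on $(z,c)$ has $\mathcal E=0$, and this includes a prime that has itself taken the shortcut. This is consistent with the ablation of Wen et al., in which priming from the full input gave little benefit.

### 3.4 Applying the Theorem to Key Inputs

Let the key input be $k=Kx$, where $K$ has orthonormal rows and $KS=0$. Write $\Gamma=KU$, and assume that
$$\Sigma:=KPK^\top=I-\Gamma\Gamma^\top\succ0 .$$
So the crop omits the context and is noisy in every direction. A noiseless crop can be made noisy by appending fresh Gaussian coordinates to $x$ and mixing them into $k$. We say that the crop *sees the whole core* if $\Gamma$ is injective.

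For a priming module $\zeta=g(k)$, define
$$\Lambda(B,b)=\mathbb E\big(y-g(k+Bk+b)\big)^2,\qquad G=\nabla_B\Lambda(0,0),\qquad H=\nabla_b^2\Lambda(0,0).$$
Because of the Gaussian noise, $\Lambda$ is smooth near $0$ for every bounded measurable $g$.

**Theorem 3.** *For such a crop, every priming module satisfies*
$$\Gamma\,\mathcal EK^\top=(G^\top-\Sigma H)\,\Sigma.\tag{1}$$
*Moreover:*

*(a) If $G=0$, then $\sigma_r(\mathcal E)\ge\lambda_{\min}(\Sigma)^2\sigma_r(H)$. The condition $G=0$ holds at every local minimum of the population loss of a module that begins with a free linear layer.*

*(b) Let $r=1$ and $g(k)=\tilde g(Vk+b_0)$. If $(V,b_0)$ locally minimizes $\mathbb E\ell+\lambda_0\|V\|_F^2$, then $\sigma_1(\mathcal E)\ge2\lambda_0\lambda_{\min}(\Sigma)\|V\|_F^2$.*

*(c) Let the crop see the whole core, and let $z\sim N(0,I_r)$. If $\mathbb E[y\mid z]$ is not constant along any direction, then $\zeta=\mathbb E[y\mid k]$ exposes the core.*

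*(d) Let the crop see the whole core, and let $\mathbb Ezz^\top\succ0$. For every measurable $g_0$ with $|g_0|\le1$, the prime $g_0(k)+te^{-|k|^2/2}$ exposes the core for all but at most $2r$ values of $t\in[-1,1]$.*

*The levels in (c) and (d) depend only on $\mathsf P$, $\Gamma$ and the priming module, and not on $d$.*

The proof is in Appendix B.

Exposure is stable, since Cauchy–Schwarz gives $\|\mathcal E(\zeta)-\mathcal E(\zeta')\|\le C\|\zeta-\zeta'\|_2$. For fixed $\Gamma$, the prime in (c) can therefore be learned by any consistent regression method, from a separate sample whose size does not depend on $d$. Part (d) shows that the prime need not even be accurate. It is enough that its loss reveals the crop.

## 4 Comparison with Baselines

Fix $D\ge1$. By the Hobby–Rice theorem (1965), some $F:\mathbb R\to\{\pm1\}$ is orthogonal under $N(0,1)$ to all polynomials of degree below $D$.

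Let $x=(x',c)$ with $x'\sim N(0,I_{d-2})$, and let $y=F(w\cdot x')$ for a unit vector $w$. In training, the binary context encodes $y$ with probability $1-p_0$ and $-y$ otherwise, where $0<p_0<\frac12$. In testing, it is uniform and independent of $x'$. The crop is $k=w_0\cdot x'$, where $w_0$ is a unit vector and $w_0\cdot w=\rho\in(0,1)$.

By Theorem 3(c) and Corollary 2, the primed network reaches any fixed positive O.O.D. square error with $O(d)$ samples. The zero predictor has error $1$.

**Proposition 4.** *For $d\ge5$, the following lower bounds hold for the O.O.D. square error on this task.*

*(a) **Key input and shortcut.** Every function of $(k,c)$ has error at least $1-\rho^{2D}$.*

*(b) **No priming.** Let $w$ be uniform. Suppose a learner that is given neither the prime nor $w_0$ makes $M$ statistical queries, bounded by $1$, with tolerance $\tau$. For some valid oracle, its error is at least $1-\tau^2$ with probability at least $1-C_D(M+1)\tau^{-2}d^{-D/2}$.*

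*(c) **Primed kernels.** Fix $w_0$, a prime $g(k)$, and a kernel on $(x,\zeta)$ with square-integrable sections. Let $w$ be uniform subject to $w_0\cdot w=\rho$. Every predictor in the span of the kernel sections at $n$ training inputs has expected error at least $1-2D\rho^2-C_Dnd^{-D/2}$.*

The proof is in Appendix C. For small fixed $\rho$, part (c) shows that no NTK analysis can give Theorem 1. The gain requires feature learning.

The restriction in (b) is necessary, because a learner that is told the crop can build the prime itself.

## 5 Related Work

**Theory of shortcuts.** Networks tend to prefer simple predictive features (Geirhos et al., 2020; Shah et al., 2020). Wen et al. (2022) base their account of priming on the early-time linearization of Hu et al. (2020). Qiu et al. (2024) study how spurious features slow the learning of core features. LaBonte and Muthukumar (2026) prove that SGD prefers a very strong linear shortcut to XOR. We give a positive guarantee for arbitrary core rules, with no context labels.

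**Learning hidden subspaces.** Damian et al. (2024, 2025) identify the exponent that governs Gaussian index models, with statistical-query and low-degree lower bounds. Zhang et al. (2025) obtain nearly linear sample complexity by layer-wise training, for generic polynomial links of generative exponent two. Montanari and Wang (2026) study weak recovery with $n$ proportional to $d$.

It is known that an initial overlap with the hidden subspace helps (Ben Arous et al., 2021; Troiani et al., 2024). The closest landscape result is that of Bietti et al. (2023), who describe the population critical points for Gaussian inputs with an optimized link. Here the overlap is created by a black-box scalar, the core may be non-Gaussian, and the conclusion holds for the empirical loss.

**Weak models as helpers.** Moniri and Hassani (2025) and Awano and Suzuki (2026) study feature learning from a weak model's labels. Our network has true labels and receives the weak prediction as an input. Its gate is a mixture of two experts with the expected-loss objective of Jacobs et al. (1991).

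**Proof ideas.** Weighted second moments go back to principal Hessian directions (Li, 1992). Removing Gaussian directions by Stein's lemma is central to non-Gaussian component analysis (Blanchard et al., 2006). The use of spare rows comes from low-rank factorization (Burer and Monteiro, 2003; Haeffele and Vidal, 2017). Conditional covariances arise in the same way in Gaussian channels (Guo et al., 2011). The passage from population to empirical landscapes follows the approach of Mei et al. (2018). Proposition 4 uses the standard pairwise-correlation method (see Damian et al., 2022).

## 6 Conclusion and Discussion

**Summary:** A redundant scalar can change what is efficiently learnable. In our model, if the prime exposes the core, then learning when to copy it leads the network to a nearly Bayes-optimal rule from $O(d)$ samples.

**Limitation:** The theorem concerns a gated main module with injected noise and a specific regularizer. It does not cover the concatenation networks used in the experiments of Wen et al. The nuisance must be Gaussian. The constants depend on the task and are very large; in particular, the head has size exponential in $q$. Corollary 2 needs counterexamples to the shortcut to occur with probability bounded below.

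## Appendix A. Proof of Theorem 1

### A.1 Setting

**Population objective.** Let $L_T=\mathbb E\hat L$, and let $L_\infty$ be the same objective with $\operatorname{enc}(x)=Wx$. Put $\Theta=\{R\le5\}$. Call $\theta\in\Theta$ *stable* if
$$|\nabla L_\infty(\theta)|\le1/N,\qquad\nabla^2L_\infty(\theta)\succeq-I/N .$$
Lemmas A.1–A.4 concern a stable point, with $T=\infty$ and $s,\lambda\le1$. Thus
$$u=Wx/s+\eta,\qquad\pi=\alpha\sigma(s^2Q),\qquad Q=x^\top Ax-\operatorname{tr}A .$$

**Constants.** The letter $C$ may depend on $\mathsf P,\alpha,\kappa,\lambda$ and the order of a moment. It never depends on $s,q,N$ or $d$. We write $o(1)$ for a quantity that tends to zero when $s$ is fixed, first $N\to\infty$, and then $q\to\infty$. The convergence is uniform over dimensions, embeddings, primes, stable points and unit test vectors.

**Basic bounds.** On $\Theta$, for every $m$,
$$\|W\|_F,\ \|A\|_F\le C/s,\qquad\|v\cdot x\|_m\le C|v|,\qquad\|s^2Q\|_m\le Cs.\tag{2}$$
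For the last bound, put $x_0=Uz+Sc$ and write
$$Q=\big(x_0^\top Ax_0-\operatorname{tr}A(I-P)\big)+2x_0^\top A\xi+\big(\xi^\top A\xi-\operatorname{tr}AP\big).$$
Each term has $L^m$ norm at most $C\|A\|_F$. The first involves only $r+p$ dimensions, the second is conditionally Gaussian, and the third is a centered Gaussian chaos.

**Spare rows.** Choose $j_+\le q<j_-$ with $|w_{j_\pm}|\le C/(s\sqrt q)=o(1)$. Let $\bar W,\bar J,\bar u,\bar\eta$ be obtained by deleting these two indices. Put $\bar A=\bar W^\top\bar J\bar W$, so that $\|\bar A-A\|=o(1)$. Define
$$\varpi=1-\pi\in[\tfrac12,1],\qquad h_0=\frac{\mathbb E[\varpi y\mid\bar u]}{\mathbb E[\varpi\mid\bar u]},\qquad\mu=\mathbb E[y\mid\bar u].$$

**Regular functions.** A function $\psi(u)$ is *regular* if $|\psi|\le b$ and $|\nabla\psi(u)|\le b(1+|u|)$, where $b$ depends only on $s$ and the fixed constants.

### A.2 Proof of the Main Theorem

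We combine four lemmas, proved in Section A.3. Lemma A.1 identifies the head. Lemma A.2 extracts two conditions from the Hessian. Lemma A.3 shows that the encoder reads the exposed directions, and Lemma A.4 removes the nuisance.

**Stable points are accurate.** Let $f=\mathbb E[y\mid\Pi z,c]$. Expanding the square and using $\mathbb E[(y-\mu)\mu]=0$ gives
$$\mathbb E(y-\mu)^2-\mathbb E(y-f)^2\le2\,\mathbb E[(y-\mu)f].\tag{3}$$
Trigonometric polynomials are dense in $L^2$ of any finite measure on $Z$. So there is a finite sum
$$f_0=\sum_{l=1}^p\sum_{\omega}b_{l,\omega}\,c_l\,e^{i\omega\cdot z},\qquad\omega\in Z,$$
with $\|f-f_0\|_2\le\epsilon/10$. It depends only on $\mathsf P$, $Z$ and $\epsilon$. Since $\|y-\mu\|_2\le1$, replacing $f$ by $f_0$ on the right of (3) costs at most $\epsilon/5$.

For each frequency of $f_0$, Lemmas A.3 and A.4 give
$$\big|\mathbb E[(y-\mu)c_le^{i\omega\cdot z}]\big|\le\frac{4\lambda|\omega|}\kappa\,\mathbb E|z|+Cs(1+|\omega|)e^{C|\omega|^2}.$$
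Choose $\lambda$ so that the first terms contribute at most $\epsilon/5$ to (3). Then choose $s$ so that the second terms do the same.

By Lemma A.1, $\mathbb E(y-h)^2\le\mathbb E(y-\mu)^2+Cs+o(1)$. Decrease $s$ if necessary, and take $q$ and then $N$ large. Every stable point now satisfies
$$\mathbb E(y-h)^2\le\mathbb E(y-f)^2+4\epsilon/5 .$$
Fix these hyperparameters and put $\delta=1/(3N)$. For the rest of this subsection, constants may depend on them.

**Passing to the training loss.** Consider the first two derivatives of one example's loss at $\theta\in\Theta$, in a unit direction $(\dot W,\dot a)$. Apart from $(y,\zeta,\eta)$, they depend only on $Wx$, $\dot Wx$ and the bounded quantities
$$a,\quad\dot a,\quad\operatorname{tr}W^\top JW,\quad\operatorname{tr}W^\top J\dot W,\quad\operatorname{tr}\dot W^\top J\dot W .$$
The number of these arguments does not depend on $d$.

As $T\to\infty$, the derivatives converge locally uniformly in these arguments, uniformly in $(y,\zeta,\eta)$, and under a fixed polynomial bound. By (2), we can fix $T$ so that the gradients and Hessians of $L_T$ and $L_\infty$ differ by at most $\delta$ on $\Theta$. For the same reason, we can make the risks of the two heads differ by at most $\epsilon/5$.

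For this finite $T$, the derivative of order $i\le3$ is at most $C(1+|\dot Wx|)^i$. After a cutoff in the bounded arguments, Proposition A.7 applies to the first two derivatives. So for $n\ge C_0d$, with probability at least $1-e^{-d}$, the gradients and Hessians of $\hat L$ and $L_T$ differ by at most $\delta$ on $\Theta$.

Since $R\le\hat L$, every point in [C1] lies in $\Theta$ and is stable. This proves [C1].

**Optimization.** Let $\chi_0$ be smooth and nondecreasing, with $\chi_0(t)=t$ for $t\le5$ and $\chi_0$ constant on $[6,\infty)$. On the event above, the empirical second-moment matrix is bounded, so $\max_i|x_i|\le C\sqrt n$. Hence $\chi_0\circ\hat L$ has an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian, with $1\le L_1\le C$ and $1\le L_2\le C\sqrt n$. Also $\hat L(0)\le\frac94+1<4$.

Gradient descent with step below $1/L_1$ stays in the bounded set $\{\hat L<4\}$. Bounded descent iterates of this kind on an analytic function converge to a critical point (Absil et al., 2005). The starting points whose limit has a negative Hessian eigenvalue form a null set (Lee et al., 2019). This proves the first claim of [C2].

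For the second, we use the main theorem of Jin et al. (2017). For $\epsilon_1\le L_1^2/L_2$, their perturbed gradient descent returns, with probability $1-\delta_1$, a point with gradient norm at most $\epsilon_1$ and Hessian at least $-\sqrt{L_2\epsilon_1}\,I$. In dimension $d'$, with initial gap at most $\Delta$, it takes
$$O\Big(\frac{L_1\Delta}{\epsilon_1^2}\log^4\frac{d'L_1\Delta}{\epsilon_1^2\delta_1}\Big)$$
steps. Apply this to $\chi_0\circ\hat L$ with $\epsilon_1=\delta^2/L_2$, $\delta_1=1/d$, $\Delta=4$ and $d'=O(d)$. The bound is $O(d\log^4d)$.

Each perturbation raises the value by less than $1$, and the algorithm perturbs again only after the value has fallen below its previous level. The iterates therefore stay in $\{\hat L<5\}$, where the cutoff has no effect. ∎

### A.3 The Four Lemmas

**Lemma A.1 (The head is a conditional mean).** *We have $\|h_0-\mu\|_4\le Cs$. If each moment of a random variable $Y$ is bounded in terms of $s$ and the fixed constants, then*
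$$\mathbb E\big[(|h-h_0|+|h-h_0|^2)\,|Y|\big]=o(1).$$

*Proof.* Put $\varpi_0=1-\alpha/2$. By (2), $\|\varpi-\varpi_0\|_4\le Cs$. Since $\mathbb E[\varpi(y-h_0)\mid\bar u]=0$,
$$\varpi_0(\mu-h_0)=-\mathbb E[(\varpi-\varpi_0)(y-h_0)\mid\bar u].$$
This gives the first claim.

Let $\tilde h=\mathbb E[\varpi y\mid u]/\mathbb E[\varpi\mid u]$. For every function $h'$ of $u$,
$$\mathbb E\varpi(y-h')^2=\mathbb E\varpi(y-\tilde h)^2+\mathbb E\varpi(h'-\tilde h)^2.\tag{4}$$
By Proposition A.5, $\tilde h$ is regular. By Proposition A.6, for large $N$ some coefficient vector of norm at most $1$ approximates it with square error at most $1/N$.

The objective is $(2/N)$-strongly convex in $a$. So a stable point is within $1/(4N)$ of the minimum over $a$, and
$$\tfrac12\mathbb E(h-\tilde h)^2+|a|^2/N\le3/N .$$
In particular $|a|^2\le3$. Since $|\Phi_N|=(2N+1)^q$, we get $|h-\tilde h|\le3(2N+1)^q$. Therefore
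$$\mathbb E|h-\tilde h|^{2+1/(2q)}\le\frac6N\big(3(2N+1)^q\big)^{1/(2q)}\longrightarrow0\qquad(N\to\infty).$$
Hölder's inequality now gives the second claim with $\tilde h$ in place of $h_0$.

It remains to compare $\tilde h$ and $h_0$. Let $u^0$ be $u$ with the two spare coordinates replaced by $\eta_{j_\pm}$. The laws of $(x,y,u)$ and $(x,y,u^0)$ differ in total variation by at most
$$\mathbb E\big(|w_{j_+}\cdot x|+|w_{j_-}\cdot x|\big)/s=o(1).$$
The variables $\eta_{j_\pm}$ are independent of $(x,y,\bar u)$, so $h_0$ minimizes the weighted loss among functions of $u^0$. Thus
$$\mathbb E\varpi(y-h_0)^2\le\mathbb E\varpi\big(y-\tilde h(u^0)\big)^2\le\mathbb E\varpi\big(y-\tilde h(u)\big)^2+o(1).$$
By (4), $\|h_0-\tilde h\|_2=o(1)$. Both functions are bounded by $1$, and the claim follows. ∎

**Lemma A.2 (Growing a spare row).** *For every unit vector $v$,*
$$\|\operatorname{Cov}(y,v\cdot x\mid\bar u)\|_2\le Cs+o(1).\tag{5}$$
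*Moreover,*
$$\big\|\bar A+\mathbb E\big[(\ell-(y-\mu)^2)(xx^\top-I)\big]\big\|\le\lambda+Cs+o(1).\tag{6}$$

*Proof.* Fix $j\in\{j_+,j_-\}$ and put $X=v\cdot x$. Let $\phi(\bar u)$ be regular. Then $\sin(u_j)\phi(\bar u)$ is regular too. Let $\psi=\dot a^\top\Phi_N$ be its approximation from Proposition A.6.

Consider the line $(w_j+tsv,\ a+t\dot a)$. Along it, $u_j$ is shifted by $tX$. Absorbing this shift into the density of $\eta_j$, the data term becomes
$$\mathbb E\Big[\pi_t\,\ell+(1-\pi_t)(y-h-t\psi)^2\,e^{t\eta_jX-t^2X^2/2}\Big].$$
Here $h$ and $\psi$ are evaluated at the original $u$, and $\pi_t=\alpha\sigma(s^2Q_t)$ with
$$Q_t=Q+J_{jj}\Big(2ts\big((w_j\cdot x)X-w_j\cdot v\big)+t^2s^2(X^2-1)\Big).$$
In every $L^m$, the coefficient of $t$ in $\pi_t$ is $o(1)$. The coefficient of $t^2$ is $J_{jj}\alpha s^4\sigma'(s^2Q)(X^2-1)+o(1)$.

We now compute the coefficient of $t^2$ in $L_\infty$. By Lemma A.1 we may replace $h$ by $h_0$ at a cost of $o(1)$. By Proposition A.6 and $|w_j|=o(1)$, we may likewise replace $\psi$ by $\sin(\eta_j)\phi$. The regularizer contributes $\beta s^2(J_{jj}v^\top Av+\lambda)+o(1)$. Put
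$$M=\mathbb E\big[4\sigma'(s^2Q)\,(\ell-(y-h_0)^2)\,(xx^\top-I)\big].$$
Up to $o(1)$, the coefficient is
$$\begin{aligned}&\beta s^2\big(J_{jj}v^\top(A+M)v+\lambda\big)+\mathbb E[\varpi\sin^2(\eta_j)\phi^2]\\&\qquad-2\,\mathbb E[\varpi(y-h_0)X\phi\;\eta_j\sin\eta_j]+\tfrac12\mathbb E[\varpi(y-h_0)^2X^2(\eta_j^2-1)].\end{aligned}$$

The variable $\eta_j$ is independent of $(x,y,\bar u)$. So the last term vanishes, and in the third we can use $\mathbb E[\eta_j\sin\eta_j]=e^{-1/2}$. By stability, the coefficient is at least $-(s^2+|\dot a|^2)/(2N)=-o(1)$. Therefore
$$\beta s^2\big(J_{jj}v^\top(A+M)v+\lambda\big)+\mathbb E\phi^2-2e^{-1/2}\,\mathbb E[\varpi(y-h_0)X\phi]\ge-o(1).\tag{7}$$

*The gate.* Take $\phi=0$ and use both spare rows. This gives $\|A+M\|\le\lambda+o(1)$. We have $|4\sigma'(t)-1|\le|t|$ and $\|h_0-\mu\|_4\le Cs$. By (2), $M$ is within $Cs$ of the expectation in (6). This proves (6).

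*The head.* The first term of (7) is now at most $Cs^4+o(1)$. Let $X_s$ be $X$ clipped to $[-1/s,1/s]$. Then $\|X-X_s\|_2\le s^2\|X^3\|_2\le Cs^2$. Put
$$\phi_0=\mathbb E[\varpi(y-h_0)X_s\mid\bar u].$$
This function is regular by Proposition A.5, and $\|\phi_0\|_2\le C$. Also
$$\mathbb E[\varpi(y-h_0)X\phi_0]\ge\mathbb E\phi_0^2-Cs^2 .$$
Taking $\phi=e^{-1/2}\phi_0$ in (7) gives $\mathbb E\phi_0^2\le Cs^2+o(1)$.

Finally, in the definition of $\phi_0$ replace $X_s$ by $X$, $\varpi$ by $\varpi_0$, and $h_0$ by $\mu$. Each replacement costs at most $Cs$ in $L^2$. The result is $\varpi_0\operatorname{Cov}(y,X\mid\bar u)$, which proves (5). ∎

From now on, take $q$ and $N$ so large that the $o(1)$ terms in (5) and (6) are at most $s$. Note that (6) gives $\|\bar A\|\le C$.

The next two lemmas use one identity. For $\nu=P\nu$ and $\gamma\in\mathbb R^{2q-2}$, let $Y=\nu\cdot\xi+\gamma\cdot\bar\eta$. Let $\partial$ be the derivative with respect to $(\xi,\bar\eta)$ in the direction $(\nu,\gamma)$, with $(z,c,y)$ held fixed. Gaussian integration by parts says that $\mathbb E[Y\Psi]=\mathbb E[\partial\Psi]$. It applies below because $\mu$ is regular.

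Take $\Psi=(y-\mu)\phi(\bar u)$ with $\phi$ smooth and compactly supported. Since $\partial\phi$ is again a function of $\bar u$, it is orthogonal to $y-\mu$. Hence $\mathbb E[(y-\mu)Y\phi]=-\mathbb E[\phi\,\partial\mu]$ for all such $\phi$. That is,
$$\partial\mu=-\operatorname{Cov}(y,Y\mid\bar u).\tag{8}$$

**Lemma A.3 (The encoder reads the exposed directions).** *Let $s$ be small enough in terms of the fixed constants. For every $\omega\in Z$ there is $v$ with*
$$|v|\le|\omega|/\kappa,\qquad|U^\top\bar Av-\omega|\le2\lambda|\omega|/\kappa .$$

*Proof.* Take $\gamma=0$ in (8). By (5), $\|\partial\mu\|_2\le Cs|\nu|$. Integrating by parts,
$$\big|\mathbb E[(y-\mu)^2z\,(\nu\cdot\xi)]\big|=2\big|\mathbb E[(y-\mu)z\,\partial\mu]\big|\le Cs|\nu| .$$
We have $U^\top(xx^\top-I)P=z\xi^\top$. So (6) gives
$$\|U^\top\bar AP+\mathcal E\|\le\lambda+Cs\le2\lambda .$$
By [A1], choose $v$ with $\mathcal Ev=-\omega$ and $|v|\le|\omega|/\kappa$. Since $\mathcal E=\mathcal EP$, we may take $v=Pv$. ∎

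**Lemma A.4 (Removing the nuisance).** *For every $v\in\mathbb R^d$ and every $l\le p$, the frequency $\omega=U^\top\bar Av$ satisfies*
$$\big|\mathbb E[(y-\mu)c_le^{i\omega\cdot z}]\big|\le Cs(1+|v|)e^{C|v|^2}.$$

*Proof.* Put $b=\bar Av$, $\nu=Pb$ and $\gamma=s\bar J\bar Wv$. By (2) and $\|\bar A\|\le C$, all three have norm at most $C|v|$. With $Y$ as above,
$$\gamma\cdot\bar u=b\cdot x+\gamma\cdot\bar\eta=\omega\cdot z+b^\top Sc+Y.\tag{9}$$
In particular $Y=\gamma\cdot\bar u-(b-\nu)\cdot x$. So (8) and (5) give $\|\partial\mu\|_2\le Cs|v|$.

Define
$$\chi(t)=\mathbb E\big[(y-\mu)\,c_l\,e^{i\omega\cdot z+itY}\big].$$
We must bound $\chi(0)$. By (9), $\chi(1)$ equals $\mathbb E[(y-\mu)c_le^{i\gamma\cdot\bar u}]$ times a constant of modulus one. The indicator $c_l$ is the inner product of $x$ with the $l$-th column of $S$. So (5) gives $|\chi(1)|\le Cs$.

Put $\varsigma^2=|\nu|^2+|\gamma|^2$. Differentiating and integrating by parts,
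$$\chi'(t)=-t\varsigma^2\chi(t)-i\,\mathbb E\big[\partial\mu\;c_l\,e^{i\omega\cdot z+itY}\big].$$
Multiply by $e^{t^2\varsigma^2/2}$ and integrate over $[0,1]$. This gives
$$|\chi(0)|\le e^{\varsigma^2/2}\big(|\chi(1)|+\|\partial\mu\|_2\big).\qquad∎$$

### A.4 Auxiliary Propositions

**Proposition A.5 (Conditional means are regular).** *Let $\theta\in\Theta$ and $T=\infty$. Let $Y$ be a function of $(x,y)$ that is bounded in terms of $s$. Then $\mathbb E[Y\mid u]$ and $\mathbb E[Y\mid\bar u]$ are regular. Sums and products of regular functions are regular, as are quotients with denominator at least $\frac12$.*

*Proof.* Let $\varphi$ be the standard Gaussian density, and put $\Delta=Wx/s-u$ for a fixed value $u$. The conditional mean is $\mathbb E[Y\varphi(\Delta)]/\mathbb E\varphi(\Delta)$. Its gradient has norm at most
$$2\|Y\|_\infty\frac{\mathbb E[|\Delta|\varphi(\Delta)]}{\mathbb E\varphi(\Delta)}\le2\|Y\|_\infty\,\mathbb E|\Delta|\le2\|Y\|_\infty\big(|u|+C/s^2\big).$$
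The first inequality holds because $\varphi(\Delta)$ decreases with $|\Delta|$. The same argument applies to $\bar u$. The closure properties follow from the product and quotient rules. ∎

**Proposition A.6 (Approximation by the head).** *Fix $s$, $q$ and the regularity constant, and let $N$ be large. For every regular $\psi$ there is $a'$ with $|a'|\le\|\psi\|_\infty$ and $\|a'^\top\Phi_N\|_\infty\le\|\psi\|_\infty$ such that, on $\Theta$,*
$$\mathbb E\big(a'^\top\Phi_N(u)-\psi(u)\big)^2\le1/N .$$

*Proof.* Put $t=\log N$. Multiply $\psi$ by a $(1/t)$-Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[-t,t]^{2q}$ and vanishes outside $[-2t,2t]^{2q}$. Extend the product with period $2\pi t$ in each coordinate. The extension is $O(t)$-Lipschitz.

Its product Fejér mean of degree $N$ has the form $a'^\top\Phi_N$. The two norm bounds follow from Parseval's identity and the positivity of the Fejér kernel. The uniform error on $[-t,t]^{2q}$ is $O(t^2\log N/N)$. By sub-Gaussianity, $u$ leaves this cube with probability $e^{-\Omega(t^2)}$. The total square error is therefore below $1/N$ for large $N$. ∎

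**Proposition A.7 (Uniform convergence).** *Fix $m$ and $b,\delta>0$. Let $\Psi(t,\varrho)$, for $t\in\mathbb R^m$, satisfy $|\Psi|\le b(1+|t|^2)$ and be Lipschitz in $t$ on each ball, uniformly in $\varrho$. Let $(x_i,\varrho_i)$ be i.i.d., and put $\tilde x=(x,1)$. There is $C_0$, independent of $d$, such that for $n\ge C_0d$, with probability at least $1-\frac12e^{-d}$, we have $\|\frac1n\sum_i\tilde x_i\tilde x_i^\top\|\le C$ and*
$$\sup_{\|B\|_F\le b}\Big|\frac1n\sum_i\Psi(B\tilde x_i,\varrho_i)-\mathbb E\Psi(B\tilde x,\varrho)\Big|\le\delta .$$

*Proof.* The vector $\tilde x$ is sub-Gaussian with a constant independent of $d$. The standard net bound therefore gives the matrix estimate, except with probability $2e^{-\Omega(n)}$.

Suppose first that
$$|\Psi(t,\varrho)-\Psi(t',\varrho)|\le L(1+|t|+|t'|)\,|t-t'| .$$
By Cauchy–Schwarz and the matrix estimate, the empirical and population means are Lipschitz in $B$, with a constant independent of $d$. So it suffices to control a net of size $e^{O(d)}$. At each net point the summands are sub-exponential, and Bernstein's inequality gives failure probability $2e^{-\Omega(n)}$. A union bound finishes this case.

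In general, fix $\tau\ge1$ and multiply $\Psi$ by a compactly supported Lipschitz cutoff, with values in $[0,1]$, that equals $1$ on $|t|\le2\tau$. The product falls under the first case. The remainder is at most $8b(|t|-\tau)_+^2$ in absolute value, and this bound also falls under the first case. Its expectation tends to zero as $\tau\to\infty$, uniformly in $B$ and $d$. Take $\tau$ large. ∎

## Appendix B. Proof of Theorem 3

Given $(z,y)$, the key input has law $N(\Gamma z,\Sigma)$. Put $\tau=\Sigma^{-1}K\xi$. Differentiating the Gaussian density of $(I+B)k+b$ gives
$$G=\mathbb E[\ell(\tau k^\top-I)],\qquad H=\mathbb E[\ell(\tau\tau^\top-\Sigma^{-1})].$$
Substituting $k=\Gamma z+\Sigma\tau$,
$$G^\top=\Gamma\,\mathbb E[\ell z\tau^\top]+\Sigma H=\Gamma\mathcal EK^\top\Sigma^{-1}+\Sigma H .$$
This is (1).

**(a)** We have $\Gamma\mathcal EK^\top=-\Sigma H\Sigma$ and $\|\Gamma\|,\|K\|\le1$, which gives the bound. A free linear first layer $V$ can be varied to $V(I+B)$, so $G=0$ at a local minimum.

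**(b)** Varying $V$ to $V(I+B)$ gives $G=-2\lambda_0V^\top V$. Varying $b_0$ to $b_0+Vb$ gives $H\succeq0$. Hence
$$\operatorname{tr}(\Gamma\mathcal EK^\top\Sigma^{-1})=\operatorname{tr}G-\operatorname{tr}\Sigma H\le-2\lambda_0\|V\|_F^2 .$$
For $r=1$, the left side has absolute value at most $\sigma_1(\mathcal E)/\lambda_{\min}(\Sigma)$.

**(c)** Put $F(z)=\mathbb E[y\mid z]$. Given $k$, the core has law $N(\Gamma^\top k,\,I-\Gamma^\top\Gamma)$, which is nondegenerate because $\Sigma\succ0$. So $g(k)=\tilde F(\Gamma^\top k)$, where $\tilde F$ is a Gaussian convolution of $F$. Since $g$ is the conditional mean,
$$\Lambda(B,b)=\Lambda(0,0)+\mathbb E\big(g(k+Bk+b)-g(k)\big)^2 .$$
Thus $G=0$ and $H=2\Gamma\,\mathbb E[\nabla\tilde F\,\nabla\tilde F^\top]\,\Gamma^\top$.

The vector $\Gamma^\top k$ has full support. If the middle matrix were singular, $\tilde F$ would be constant along some direction. Gaussian convolution is injective on bounded functions and commutes with translations, so $F$ would be constant along that direction too. Hence $H$ has rank $r$, and (a) applies.

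**(d)** The matrix $\mathcal EK^\top$ is quadratic in $t$. A Gaussian integral shows that its leading coefficient is
$$\mathbb E\big[e^{-|k|^2}z\,(K\xi)^\top\big]=-2\,\mathbb E\big[e^{-|k|^2}zz^\top\big]\,\Gamma^\top(I+2\Sigma)^{-1}\Sigma .$$
This has rank $r$. So some $r\times r$ minor of $\mathcal EK^\top$ is a nonzero polynomial of degree $2r$ in $t$.

Finally, $\sigma_r(\mathcal E)\ge\sigma_r(\mathcal EK^\top)$, and $\mathcal EK^\top$ depends only on $\mathsf P$, $\Gamma$ and $g$. ∎

## Appendix C. Proof of Proposition 4

Write $F_w(x')=F(w\cdot x')$. The Hermite expansion gives $|\langle F_w,F_{w'}\rangle|\le|w\cdot w'|^D$. For independent uniform $w,w'$ and every unit function $\phi$, bounding the operator norm of $\mathbb E[F_w\otimes F_w]$ by its Hilbert–Schmidt norm gives
$$\mathbb E_w\langle F_w,\phi\rangle^2\le\big(\mathbb E\langle F_w,F_{w'}\rangle^2\big)^{1/2}\le C_Dd^{-D/2}.\tag{10}$$
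At test time, averaging a predictor over $c$ cannot increase its error. So it suffices to consider the averaged predictor.

**(a)** The Hermite expansion gives $\|\mathbb E[y\mid k]\|_2^2\le\rho^{2D}$.

**(b)** Average a query over $c$ given $y$. Its expectation then has the form $b+\langle F_w,\phi\rangle$, where $|\phi|\le1$ and neither $b$ nor $\phi$ depends on $w$.

Run the learner with the answers $b$. Its queries and its averaged output $f$ are then independent of $w$. By (10) and Markov's inequality, with the stated probability all these answers are valid and $|\langle F_w,f\rangle|\le\tau\|f\|_2$. The error is then at least $1-\tau^2$.

**(c)** Write $w=\rho w_0+\sqrt{1-\rho^2}\,v$, with $v$ uniform on the unit sphere of $w_0^\perp$. Split $F_w=F_v^-+F_v^+$ according to whether the Hermite degree in $v\cdot x'$ is below $D$ or at least $D$. Let $\hat F_j$ be the normalized Hermite coefficients of $F$. The Hermite addition formula gives
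$$\|F_v^-\|_2^2=\sum_{j\ge D}\hat F_j^2\;\mathbb P\big(\operatorname{Bin}(j,1-\rho^2)<D\big)\le D\rho^2 .$$
Also $|\langle F_v^+,F_{v'}^+\rangle|\le|v\cdot v'|^D$, so (10) holds for $F_v^+$.

Take the kernel sections at each training point $x_i'$ with both possible contexts, and average them over the test context. They span a space of dimension at most $2n$ that is independent of $v$ and contains the averaged predictor. The projection of $F_w$ onto this space has expected squared norm at most $2D\rho^2+4nC_Dd^{-D/2}$. The error is at least $1$ minus this squared norm. ∎
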